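# Minimax Bounds on the Number of Solver Runs for Learning from Projected Gradient Descent Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a model to supply initial guesses for a parametric optimization problem takes many expensive solver runs, and intermediate iterates have been proposed as free additional data. We determine how many runs they save, up to logarithmic factors, for strongly convex problems with one-sided box constraints solved by projected gradient descent. Suppose the problem has $c$ parameters and its gradient has $s\ge2$ derivatives. With converged solutions alone, accuracy $\varepsilon$ on all but a fraction $\alpha$ of the parameters takes $\min\{\varepsilon^{-c},\varepsilon^{-c/s}\alpha^{-(1-1/s)}\}$ runs. Keeping every iterate of cold-started runs does not improve this worst-case rate. With perturbed warm starts and a short enough step, the number of runs needed for uniform accuracy falls exponentially in the number of retained iterates, from $\varepsilon^{-c}$ to the optimal $\varepsilon^{-c/s}$. The lower bounds hold once the number of variables and the condition number exceed explicit thresholds. The main tool is a sampling inequality for continuous piecewise smooth functions that needs no assumption on their kinks.

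## 1 Introduction

Amortized optimization solves many instances of a parametric problem offline and learns to predict good initial guesses for new instances [7, 12]. Each training instance costs a solver run. Li, Stellato, and Beeson [9] therefore keep the last few iterates of each run, called a $k$-neighborhood path, and train their global search method GLENS on these data.

Li and Beeson [8] began the analysis of this strategy for projected gradient descent (PGD) on box-constrained quadratic programs (QPs). Their generalization bound is of order $N^{-1/2}$ in the number $N$ of runs for every fixed $k$. It leaves open the question behind the method: do the iterates reduce the number of runs, and by how much?

An answer needs the optimal rate without iterates as a baseline, and to our knowledge this was also unknown. Solution maps are Lipschitz and piecewise smooth, with kinks where the active set changes. Pan et al. [11] bound the number of stored solutions needed by nearest-neighbor warm starts through Lipschitz sensitivity. Other approaches aim to sample the relevant active sets [7, 10]. These results do not say how much smoothness remains usable when some active sets are too rare to be observed.

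We prove three results. First, we find the rate for converged solutions. Second, we show that cold-started iterates cannot improve it. For the QPs and step size of [8], this holds for $k$ up to a constant fraction of the worst-case run length. Third, we show that warm-started iterates do improve it, and we find how the gain depends on $k$. With contraction factor $\rho$ and solver tolerance $\epsilon_{\rm tol}$, the rates up to logarithms are as follows.

| Training data | Number of solver runs |
|---|---|
| Converged solutions | $\min\{\varepsilon^{-c},\ \varepsilon^{-c/s}\alpha^{-(1-1/s)}\}$ |
| All iterates of cold-started runs | the same |
| $k$-neighborhood paths, with warm starts within $\epsilon_{\rm tol}\rho^{-k}$ of the optimum ($\alpha\le\varepsilon^c$) | $\max\{\varepsilon^{-c/s},\ (\varepsilon+\epsilon_{\rm tol}\rho^{-k})^{-c}\}$ |

Section 2 fixes the setting. Section 3 treats converged solutions, and Section 4 treats solver iterates. Section 5 gives two examples, Section 6 discusses consequences and limitations, and Section 7 concludes.

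## 2 Problem Setup and Background

### 2.1 Parametric Problems and Projected Gradient Descent

For $\theta\in\Theta=[0,1]^c$, let $x^*(\theta)$ solve
$$\min_{x\in\mathbb R^d} f(x;\theta)\quad\text{subject to}\quad x\ge0 .$$
A fixed upper bound $x\le u$ takes this form after the substitution $x\mapsto u-x$.

Fix an integer $s\ge2$ and constants $0<\mu<1$ and $B>0$. The class $\mathcal F$ consists of all $f$ such that $\mu I\preceq\nabla_x^2f\preceq I$ and $\nabla_xf$ is $C^s$ in $(x,\theta)$, with all partial derivatives of orders $0,\dots,s$ bounded in norm by $B(1+\|x\|)$. Up to scaling and the choice of $B$, this includes every QP $\frac12x^TQ(\theta)x-b(\theta)^Tx$ with $C^s$ coefficients and $Q\succ0$.

PGD iterates $x^{q+1}=T_\theta(x^q)$, where
$$T_\theta(x)=\bigl(x-\eta\nabla_xf(x;\theta)\bigr)_+,\qquad 0<\eta\le \frac2{1+\mu}.$$
This map is a contraction with factor $\rho=1-\eta\mu$. A run stops at the first $n\ge1$ with $\|x^n-x^{n-1}\|\le\epsilon_{\rm tol}$. The converged solution $x^n$ is then within $\epsilon_{\rm tol}/(1-\rho)$ of $x^*(\theta)$.

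Following [8], the *$k$-neighborhood path* of a run is $(x^{n-k},\dots,x^n)$. If $n<k$, we take the whole run. Runs are *cold-started* if their initial guesses have norm at most a constant $R$ and are chosen without information about $f$. They may be random and may depend on the parameters.

We write $C$ for large and $\gamma$ for small positive constants, which may change from line to line. They depend only on $c,d,s,\mu,B,\eta,R$. The notation $\asymp$ means equality up to such constants, and $[v]_j$ is the $j$th coordinate of $v$.

### 2.2 Learning Framework

The learner knows $\mathcal F$ and the solver settings, but not $f$. This models a generic predictor that learns the problem from data. If $f$ were known, a learner with unlimited computation would need no runs.

The learner observes independent uniform parameters $\theta_1,\dots,\theta_N$ and a record of each run, and returns a predictor $\hat x$. It is *$(\varepsilon,\alpha)$-accurate* if, for every $f\in\mathcal F$, with probability at least $9/10$,
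$$\operatorname{vol}\{\theta:\|\hat x(\theta)-x^*(\theta)\|>\varepsilon\}\le\alpha .$$
From a guess with error $\varepsilon$, PGD stops within $q$ steps whenever $2\rho^{q-1}\varepsilon\le\epsilon_{\rm tol}$. Our lower bounds also cover generative models, with the volume replaced by the probability over $\theta$ and the generated guess.

Throughout, $\varepsilon\le\gamma$, $0\le\alpha\le\gamma$, and $\epsilon_{\rm tol}\le\gamma\varepsilon$. Define
$$N_*(\varepsilon,\alpha)=\min\bigl\{\varepsilon^{-c},\ \varepsilon^{-c/s}\alpha^{-(1-1/s)}\bigr\}.$$
Thus $N_*=\varepsilon^{-c}$ exactly when $\alpha\le\varepsilon^c$.

## 3 Analysis of Converged-Solution Data

Smooth functions can be recovered from $N$ well-spread samples with error $O(N^{-s/c})$ [14]. Recovery in the presence of kinks has been studied for univariate functions [1] and for convex functions [3]. We need a multivariate result without convexity.

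We use Yomdin's method of replacing smooth functions by Taylor polynomials and applying semialgebraic geometry [15]. Related arguments count the components of a superlevel set that reach a given height [4]. The new step is a count that improves when the components also have small volume.

**Definition 1 (Piecewise smooth functions).** A continuous $g:\Theta\to\mathbb R$ belongs to $\mathcal P(M,B')$ if there are $G_1,\dots,G_M$ with $C^s$ norms at most $B'$ such that $g(\theta)\in\{G_1(\theta),\dots,G_M(\theta)\}$ for every $\theta$.

**Lemma 1 (Regularity).** For $f\in\mathcal F$, the map $x^*$ is bounded by $C$ and is $C$-Lipschitz. Its coordinates belong to $\mathcal P(2^d,C)$.

*Proof.* For $I\subseteq\{1,\dots,d\}$, let $x^I(\theta)$ minimize $f(\cdot;\theta)$ over all vectors supported on $I$. Strong convexity bounds $\|x^I\|$ and $\|x^*\|$ by $B/\mu$. The implicit function theorem then bounds the $C^s$ norm of $x^I$. We have $x^*(\theta)=x^I(\theta)$ when $I$ is the support of $x^*(\theta)$. Finally, contraction gives
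$$(1-\rho)\|x^*(\theta)-x^*(\theta')\|\le\|T_\theta(x^*(\theta'))-T_{\theta'}(x^*(\theta'))\|\le C\|\theta-\theta'\|.\qquad\square$$

A semialgebraic set has *bounded complexity* if its ambient dimension and the number and degrees of its defining polynomials are bounded. The coefficients are unrestricted. We use four standard facts, whose constants depend only on the complexity bound.

- **(S1)** Sets defined from such sets by first-order formulas of bounded length have bounded complexity [6, Ch. 2].
- **(S2)** Such a set $A\subseteq\mathbb R^p\times\mathbb R^q$ is a union of boundedly many sets of bounded complexity whose nonempty fibers over $\mathbb R^p$ are connected. The fibers of $A$ have boundedly many components. These components, and the relation of lying in the same component of a fiber, have bounded complexity. One can select a point in each nonempty fiber so that the selected points form a set of bounded complexity and dimension at most $p$ [6, Chs. 3, 4, 6].
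- **(S3)** Such a set of dimension at most $p$ in a cube of side $\ell$ can be covered by $C(1+\ell/\ell')^p$ cubes of side $\ell'$ [15, Ch. 5].
- **(S4)** Call $X\subseteq\Theta$ a *$V$-net* if it meets every semialgebraic subset of $\Theta$ with complexity at most $C_0$ and volume at least $V$. These sets have finite VC dimension [6, Ch. 5]. Hence, for $V\le1$, a sample of $CV^{-1}\log(2/V)$ independent uniform points is a $V$-net with probability at least $9/10$ [2].

**Theorem 1 (Sampling inequality).** There are $C_0,C,\gamma>0$, depending only on $c,s,M,B'$, with the following property. Let $g\in\mathcal P(M,B')$ satisfy $g\le0$ on a $V$-net. Then, for $0<t\le1/2$,
$$\operatorname{vol}\{g>t\}\le C\Bigl(\frac{V^s}{t^c}\Bigr)^{1/(s-1)}\log^C(e/t).$$
If $V\le\gamma t^c$, the set $\{g>t\}$ is empty.

We first prove a covering lemma. Until the end of the proof of Theorem 1, distances use the maximum norm and constants depend only on $c,s,M,B'$.

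Let $D=\min_iD_i$ be the minimum of boundedly many functions on $\Theta$ with bounded $C^s$ norms. Fix $0<\tau\le1/6$ and put $\Lambda=\log(e/\tau)$. Choose $\sigma\asymp\tau^{1/s}$ with $1/\sigma$ an integer. We take $\sigma$ small enough that Taylor polynomials of degree $s-1$ approximate each $D_i$ within $\tau/2$ on boxes of side at most $(2c+1)\sigma$.

For $J\subseteq\{1,\dots,c\}$, the *slice* $\Theta_J(\theta)$ consists of the points of $\Theta$ that agree with $\theta$ outside $J$.

**Definition 2 (Peaks).** Let $j=|J|\ge1$. A point $\theta$ is a *$(J,w)$-peak* if $D(\theta)>(j+2)\tau$ and its component in $\Theta_J(\theta)\cap\{D>(j+1)\tau\}$ lies in the open ball of radius $w$ about $\theta$.

A peak has slope of order at least $\tau/w$. The next lemma shows that, below the scale
$$\ell_w=(\tau/w)^{1/(s-1)},$$
peaks are as sparse as a set of codimension $j$.

**Lemma 2 (Covering the peaks).** Suppose $\gamma\tau\le w\le\sigma$ and $\sigma\le\ell'\le\ell\le C\ell_w$. The $(J,w)$-peaks in a cube $U$ of side $\ell$ can be covered by $\Lambda^{C'}(\ell/\ell')^{c-j}$ cubes of side $\ell'$. Here $C'$ also depends on the constants in the hypothesis.

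*Proof.* We first prove the bound $C(\ell/\ell')^{c-j}$ under the extra conditions
$$\ell\le\gamma_1\ell_w,\qquad \ell'\ge w\ell^s/\tau, \tag{1}$$
where $\gamma_1\le1/2$ is a small constant.

Let $P_i$ be the Taylor polynomial of $D_i$ of degree $s-1$ at a point of $U\cap\Theta$, and put $E=(D_i-P_i)_i$. Within distance $\ell$ of $U$, the vector $E$ is bounded by $Y=C\ell^s$ and is $C\ell^{s-1}$-Lipschitz. By (1), it varies by at most $\tau/8$ over distance $w$.

Put $a=(j+1)\tau$. For a constant vector $y$, put $D^y=\min_i(P_i+y_i)$. Let $\Sigma$ be the set of pairs $(\theta,y)$, with $\theta\in U\cap\Theta$ and $\|y\|_\infty\le Y$, such that

- $D^y(\theta)>a+\tau$, and
- the component of $\theta$ in $\Theta_J(\theta)\cap\{D^y>a+\tau/4\}$ lies in the open ball of radius $w$ about $\theta$.

By (S1) and (S2), $\Sigma$ and its projection $Z$ onto the $\theta$ variables have bounded complexity.

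Every peak $\theta\in U$ belongs to $Z$. To see this, take $y=E(\theta)$, so that $D^y(\theta)=D(\theta)$. If the second condition failed, a path in the slice with $D^y>a+\tau/4$ would run from $\theta$ to the boundary of the ball, staying in the closed ball. On this path $D\ge D^y-\tau/8>a$, contrary to Definition 2.

Fix a slice $\Pi$ and a vector $y_0$. Suppose $(\theta,y)\in\Sigma$, $\theta\in\Pi$, and $\|y-y_0\|_\infty\le\tau/4$. Then $\theta$ belongs to
$$\Pi\cap\{D^{y_0}>a+\tau/2\}\subseteq\Pi\cap\{D^y>a+\tau/4\},$$
and its component in the smaller set has diameter at most $2w$. That set has at most $C$ components. Hence all such $\theta$ are covered by $C$ sets of diameter at most $2w$.

Let $I$ be the projection of $Z\cap\Pi$ onto one coordinate in $J$. Use (S2) to select, for each $u\in I$, a vector $y(u)$ such that $(\theta,y(u))\in\Sigma$ for some $\theta\in\Pi$ with that coordinate equal to $u$. The selected vectors form a set of bounded complexity and dimension at most one. By (S3), they are covered by $C(1+Y/\tau)$ cubes of side $\tau/4$. Applying the preceding paragraph to each cube gives
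$$\operatorname{length}(I)\le Cw(1+Y/\tau)\le Cw\ell^s/\tau\le C\ell',$$
where we used $\ell\ge\sigma$. Thus every connected subset of $Z\cap\Pi$ has diameter at most $C\ell'$.

Now apply (S2) to $Z$, fibered over the coordinates outside $J$. Decompose $Z$ into sets with connected fibers, and select a point in each fiber of each set. All of $Z$ lies within $C\ell'$ of the selected points, which form a set of bounded complexity and dimension at most $c-j$. Fact (S3) proves the bound under (1).

In general, first subdivide $U$ into boundedly many cubes of side $\max\{\ell',\min\{\ell,\gamma_1\ell_w\}\}$. Until the side is $\ell'$, use the case just proved to replace the current side $\ell$ by $\max\{\ell',w\ell^s/\tau\}$. Except at the last step, this replaces $\ell/\ell_w\le1/2$ by its $s$th power. Since $\ell'/\ell_w\ge\gamma\tau^{1/s}$, there are at most $C\log\Lambda$ steps. The ratios of sides telescope, and each step costs one further constant factor. $\square$

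*Proof of Theorem 1.* Let $X$ be the net.

*Step 1: reduction to a minimum.* Put $G_0=0$ and $\tau=t/(M(c+2))$. If $g(\theta)>t$, the values $G_0(\theta),\dots,G_M(\theta)$ leave a gap longer than $(c+2)\tau$ in $[0,g(\theta)]$. Let $\mathrm{Lo}$ and $\mathrm{Hi}$ be the indices below and above this gap, so $0\in\mathrm{Lo}$. Put
$$D=\min_{i\in\mathrm{Hi},\ i'\in\mathrm{Lo}}(G_i-G_{i'}).$$

The component of $\theta$ in $\{D>0\}$ is covered by the two disjoint, relatively closed sets $\{g\ge\min_{\rm Hi}G_i\}$ and $\{g\le\max_{\rm Lo}G_i\}$. It therefore lies in the first, where $g>0$. So this component misses $X$. As $D$ is $C$-Lipschitz, the component contains a box of volume $\gamma t^c$. This proves the last assertion of the theorem.

There are at most $2^M$ choices of $\mathrm{Hi}$. Fix one, and call $\theta$ *bad* if $D(\theta)>(c+2)\tau$ and its component in $\{D>0\}$ misses $X$. It suffices to bound the volume of the bad points.

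*Step 2: the volume in one cell.* Partition $\Theta$ into cubic cells of side $\sigma$. For a cell $S$, let $S^+$ be its $c\sigma$-neighborhood in $\Theta$. Let $\tilde D$ be the minimum of the Taylor polynomials on $S^+$, so that $|D-\tilde D|\le\tau/2$ there.

A bad point $\theta_0\in S$ lies in a component $K$ of $S^+\cap\{\tilde D>\tau\}$. Choose $C_0$ to bound the complexity of boxes and of such components. Since $D>0$ on $K$, this set misses $X$, and so $\operatorname{vol}K<V$. There are at most $C$ components. The bad points in $S$ therefore have volume at most $CV$.

*Step 3: small volume forces narrow peaks.* For a cell containing a bad point and for $1\le j\le c$, let $w_j$ be the largest number in $\{\sigma,\sigma/2,\dots\}$ such that $S^+$ contains no $(J,w_j)$-peak with $|J|\ge j$. Since $D$ is $C$-Lipschitz,
$$\gamma\tau\le w_1\le\dots\le w_c\le\sigma .$$
We claim that
$$w_1\cdots w_c<V. \tag{2}$$

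With $\theta_0$ and $K$ as in Step 2, we prove the following by induction on $j=|J|$. If $\theta\in K$, $D(\theta)>(j+2)\tau$, and $\operatorname{dist}(\theta,S)\le(c-j)\sigma$, then $K\cap\Theta_J(\theta)$ has $j$-dimensional volume at least $w_1\cdots w_j$.

For $j=0$ this only says that the set is nonempty. For $j\ge1$, the point $\theta$ is not a $(J,w_j)$-peak. Hence a path in $\Theta_J(\theta)\cap\{D>(j+1)\tau\}$ leads from $\theta$ to distance $w_j$. Stop it when it first reaches that distance. It stays in $S^+$ and has $\tilde D>\tau$, so it lies in $K$.

Along this path, some coordinate $i\in J$ sweeps an interval of length $w_j$. Each point of the path satisfies the induction hypothesis for $J\setminus\{i\}$, so Fubini's theorem completes the induction. Taking $j=c$ and $\theta=\theta_0$ gives (2).

*Step 4: counting the cells.* There are at most $\Lambda^C$ possible tuples $(w_1,\dots,w_c)$. Fix one. Let $A$ be the union of the cells that contain a bad point and have this tuple, and let $\mathcal N(\ell)$ be the number of cubes of side $\ell$ needed to cover $A$.

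Let $\ell_j$ be the point of $[\sigma,1]$ nearest to $\ell_{w_j}$, and put $\ell_{c+1}=\sigma$. Then $\ell_j\asymp\ell_{w_j}$ for $j\le c$, and $\ell_1\ge\dots\ge\ell_{c+1}$. We have
$$\mathcal N(\ell_{j+1})\le\Lambda^C(\ell_j/\ell_{j+1})^{c-j}\,\mathcal N(\ell_j). \tag{3}$$

If $w_j=\sigma$, this holds because $\ell_j\asymp\ell_{j+1}$. Otherwise, every point of $A$ is within $C\sigma$ of a $(J,2w_j)$-peak for some $|J|\ge j$. These peaks lie in $C\mathcal N(\ell_j)$ cubes of side $\ell_j$. Apply Lemma 2 in each cube for each $J$, and enlarge the resulting cubes by a constant factor. This gives (3).

Starting from $\mathcal N(\ell_1)\le C\ell_1^{-c}$, inequalities (3) and (2) give
$$\mathcal N(\sigma)\le\frac{\Lambda^C}{\ell_1\cdots\ell_c}\le\Lambda^C\Bigl(\frac{V}{\tau^c}\Bigr)^{1/(s-1)} .$$
The set $A$ has at most $C\mathcal N(\sigma)$ cells, and each contributes volume at most $CV$. Summing over the tuples proves the theorem. $\square$

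**Theorem 2 (Learning from converged solutions).** There is an $(\varepsilon,\alpha)$-accurate learner that uses only the converged solutions of $CN_*(\varepsilon,\alpha)\log^C(1/\varepsilon)$ runs.

*Proof.* Put $\delta=\epsilon_{\rm tol}/(1-\rho)$. Let $\hat x$ be the solution map of any member of $\mathcal F$ that fits every converged solution within $2\delta$. For measurability, take the first such map in a countable family of solution maps that is dense in the uniform norm.

By Lemma 1, the $2d$ functions $g=\pm[\hat x-x^*]_j-3\delta$ belong to $\mathcal P(4^d,C)$. They are nonpositive on the sample. Put $t=\varepsilon/(2\sqrt d)$, so that $3\delta\le t$. Wherever $\|\hat x-x^*\|>\varepsilon$, one of them exceeds $t$. Take
$$V=\gamma\max\{\varepsilon^c,\ \varepsilon^{c/s}\alpha^{1-1/s}\}\log^{-C}(1/\varepsilon).$$
If the sample is a $V$-net, Theorem 1 shows that the failure set is empty or has volume at most $\alpha$. Fact (S4) gives the number of runs. $\square$

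## 4 Sample Complexity Bounds for Solver-Iterate Data

### 4.1 Lower Bounds

PGD identifies nondegenerate active constraints in finitely many steps [5]. From then on, the projection hides how close they are to becoming inactive. We combine this effect with Assouad's hypercube method [13].

**Theorem 3 (Limits of solver-iterate data).** Let $d\ge(2s+1)c+1$ and $\mu\le1/(16s)$, and let $B$ exceed a constant depending on $c,d,s$.

**(a)** Fix $r\ge0$. Suppose that for each $\theta_i$ the learner receives the entire trajectory of a cold-started run, the exact optimum, and the values of $T_{\theta_i}$ at all feasible points within distance $r$ of that optimum. If the learner is $(\varepsilon,\alpha)$-accurate, then
$$N\ge\gamma\max\bigl\{\varepsilon^{-c/s},\ (1+r/\varepsilon)^{-c}N_*(\varepsilon,\alpha)\bigr\}.$$
The bound $\gamma\varepsilon^{-c/s}$ holds even if the learner receives the functions $f(\cdot;\theta_i)$.

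**(b)** Let $\eta=2/(1+\mu)$ and $k\le\log(1/\epsilon_{\rm tol})/(20\mu)$. An $(\varepsilon,\alpha)$-accurate learner that receives the $k$-neighborhood paths of cold-started runs needs $N\ge\gamma N_*(\varepsilon,\alpha)$, even for QPs with a known constant matrix $Q$.

Part (a) with $r=0$ matches Theorem 2.

*Proof. The base problem.* Write $x=(y,h,z)\in\mathbb R^c\times\mathbb R\times\mathbb R^{d'}$, where $d'\ge2sc$, and put $v=(y,h)$. Set
$$\ell=\varepsilon^{1/s},\qquad\lambda=\frac{1+\mu}2,\qquad\beta=\frac1{4\sqrt c}.$$
For an integer $1\le m\le1/(2\ell)$, let $\varphi_j(\theta)=m^{-s}\cos(\pi m[\theta]_j)$. For $z^*\in[0,1]^{d'}$, define
$$f_0=\lambda\Bigl(\tfrac12\|v\|^2+\beta h\sum_jy_j-\varphi^Ty-\tfrac\beta2h\sum_j\varphi_j\Bigr)+\mu\|z-z^*\|^2 .$$

The Hessian $H$ in $v$ has spectrum in $[1/4,3/4]$, so $\|I-\eta H\|\le1-\eta/4$. The minimizer is $x^\circ=(v^\circ,z^*)$ with $v^\circ=(\varphi_+,0)$. The multiplier of the constraint $h\ge0$ is
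$$\nu(\theta)=\partial_hf_0(x^\circ;\theta)=\tfrac12\lambda\beta\|\varphi(\theta)\|_1 .$$
Partition $\Theta$ into $m^c$ cubic cells with centers $\theta^{(a)}$. In cell $a$,
$$\nu(\theta)\asymp m^{1-s}\|\theta-\theta^{(a)}\|_\infty . \tag{4}$$

*The perturbations.* In each dimension, let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ for $\|\cdot\|_\infty\le1/2$ and $0$ for $\|\cdot\|_\infty\ge1$. For $\omega\in\{0,1\}^{m^c}$, put
$$f_\omega=f_0-4\varepsilon h\,\chi\Bigl(\frac h\ell\Bigr)\chi\Bigl(\frac{z-z^*}\ell\Bigr)\sum_a\omega_a\,\chi\Bigl(\frac{\theta-\theta^{(a)}}\ell\Bigr). \tag{5}$$
Derivatives of the added term of order $1\le i\le s+1$ are $O(\varepsilon\ell^{1-i})$, with constants depending only on $c,d,s$. They are bounded, and the second derivatives tend to zero with $\varepsilon$. Hence $f_\omega\in\mathcal F$.

Let $E_a$ be the cube of half-side $\gamma_2\varepsilon m^{s-1}$ about $\theta^{(a)}$. Choose $\gamma_2\le1/2$ so that $\nu\le\varepsilon$ on $E_a$. Since $\varepsilon m^{s-1}\le\ell$, the $a$th cutoff in $\theta$ equals one there.

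For $\theta\in E_a$ and $\omega_a=0$, the optimum is $x^\circ$. For $\omega_a=1$, we have $\partial_hf_\omega(x^\circ;\theta)\le-3\varepsilon$. This derivative is $1$-Lipschitz in $x$ and nonnegative at the optimum. So flipping $\omega_a$ moves the optimum by at least $3\varepsilon$ on $E_a$. The sets $E_a$ have total volume $W=(2\gamma_2\varepsilon m^s)^c$.

*The testing argument.* Draw $\omega$ and $z^*$ uniformly and independently. Suppose $W\ge8\alpha$. Suppose also that for each $a$ there is an event $\mathcal A_a$ of probability at least $1/2$, determined by $z^*$, the parameters, and the cold starts, on which flipping $\omega_a$ leaves the data unchanged.

No guess is within $\varepsilon$ of both optima. So the failure volume in $\bigcup_aE_a$ has expectation at least $W/4$. It is at most $W$, and therefore exceeds $W/8\ge\alpha$ with probability at least $1/8$. Hence the learner is not accurate.

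For the first bound, take $m=\lfloor1/(2\ell)\rfloor$, which gives $W\ge8\alpha$ for small $\alpha$. Flipping $\omega_a$ changes $f_\omega(\cdot;\theta)$ only for $\theta$ in a cube of volume $(2\ell)^c$. If $N\le\gamma\varepsilon^{-c/s}$, the sample misses this cube with probability at least $1/2$. This proves the first bound. It also proves all of (a) when $r>\ell/2$, because $(1+r/\varepsilon)^{-c}N_*\le r^{-c}$.

*Proof of (a) for $r\le\ell/2$.* Let $m$ be the least positive integer with $W\ge8\alpha$. Then $m^s\le C\max\{1,\alpha^{1/c}/\varepsilon\}$. Consequently $m\le1/(2\ell)$ and
$$(\varepsilon m^{s-1})^c\le C/N_* . \tag{6}$$

Let $\Delta\ge1$ be a constant bounding $\|v^0-v^\circ\|$ for all cold starts, and put $\varrho=(2\Delta\varepsilon)^{1/(2s)}$. For a large constant $C_1$, let $\mathcal A_a$ be the event that

1. every $\theta_i$ in cell $a$ has $\nu(\theta_i)\ge C_1(\varepsilon+r)$, and
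2. every cold start has $\|z_i^0-z^*\|_\infty\ge\varrho$.

By (4) and (6), the first condition fails with probability at most $CN(1+r/\varepsilon)^c/N_*$. The second fails with probability at most $N(2\varrho)^{d'}\le CN\varepsilon^c$. Thus $\Pr(\mathcal A_a)\ge1/2$ if $N\le\gamma(1+r/\varepsilon)^{-c}N_*$.

Assume $\mathcal A_a$ and take a sampled $\theta$ in cell $a$. We show that its record under $f_\omega$ is the same as under $f_0$. If $\|v-v^\circ\|\le\varepsilon+r$, then for every $\omega$,
$$h-\eta\,\partial_hf_\omega(x;\theta)\le-\eta\nu(\theta)+\|v-v^\circ\|+C\varepsilon\le0 . \tag{7}$$
The $h$ component of $T_\theta(x)$ is then zero. The $y$ component never depends on $\omega$. The $z$ component does not depend on $\omega$ if $h=0$ or $\|z-z^*\|_\infty\le\ell/2$. Therefore $T_\theta$ is unchanged within distance $r$ of $x^\circ$, and $x^\circ$ remains its fixed point.

Now follow the cold trajectory under $f_0$. Let $q_1$ be the least integer with $\Delta(1-\eta/4)^{q_1}\le\varepsilon$, so that $(1-\eta/4)^{q_1}\ge\varepsilon/(2\Delta)$. We have $z^q-z^*=(1-2\eta\mu)^q(z^0-z^*)$ and
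$$(1-2\eta\mu)^{2s}\ge1-4s\eta\mu\ge1-\eta/4 .$$
Hence, for $q\le q_1$,
$$\|z^q-z^*\|_\infty\ge\varrho\,\bigl(\varepsilon/(2\Delta)\bigr)^{1/(2s)}=\ell . \tag{8}$$
The gradient of the perturbation vanishes at these iterates. For $q\ge q_1$ we have $\|v^q-v^\circ\|\le\varepsilon$, so (7) gives $h^{q+1}=0$. The preceding paragraph then shows that the steps from all $x^q$ with $q>q_1$ are unchanged too. The two trajectories coincide, which proves (a).

*Proof of (b).* Delete the cutoffs in $h$ and $z$ from (5). Each $f_\omega$ is now a QP in $\mathcal F$ with the same constant Hessian, and the separation on $E_a$ is unchanged. Use the same $m$ and $\mathcal A_a$ with $r=0$, and take a sampled $\theta$ in cell $a$.

Inequality (7) still holds, so the $v$ iteration under $f_\omega$ contracts to $v^\circ$ with factor $1-\eta/4$. Thus $h^q=0$ for $q>q_1$. Since $\eta\lambda=1$, we have $y^{q+1}=(\varphi-\beta h^q\mathbf 1)_+$, and so $v^q=v^\circ$ for $q\ge q_1+2$. The $z$ iteration does not involve $\omega$. Hence the iterates from step $q_1+2$ onward do not depend on $\omega$.

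For $1\le q\le q_1+k+2$, inequality (8) and $1-2\eta\mu\ge e^{-5\mu}$ give
$$\|z^q-z^{q-1}\|\ge\gamma e^{-5\mu k}\varepsilon^{1/s}\ge\gamma\,\epsilon_{\rm tol}^{3/4}>\epsilon_{\rm tol}.$$
So $n\ge q_1+k+3$. Neither $n$ nor the last $k+1$ iterates depend on $\omega_a$, and the testing argument applies. $\square$

### 4.2 Warm-Started Runs

We now collect data in two stages.

1. Cold-start half of the runs. Let $\bar x(\theta)$ be the converged solution at the nearest sampled parameter.
2. Start each remaining run at $x_i^0=\bar x(\theta_i)+r\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]^d$.

The learner fits the solver step before projection and then projects exactly. Zuliani and Açıkmeşe [16] use a related separation for QPs with known sensitivities. The fit is analyzed by the standard norming-set argument [14].

**Theorem 4 (Learning from warm-started paths).** Let $\eta<1$ and $C\epsilon_{\rm tol}\le r\le\gamma$. Consider $Cr^{-c}\log(1/r)$ runs collected as above. From $\bar x$ and the first step of each second-stage run, one can construct $\hat x$ such that, with probability at least $9/10$,
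$$\sup_\theta\|\hat x(\theta)-x^*(\theta)\|\le Cr^s .$$
Consequently, for every $k\ge1$ there is an $(\varepsilon,0)$-accurate learner that uses only the $k$-neighborhood paths of
$$N\le C\max\bigl\{\varepsilon^{-c/s},\ (\varepsilon+\epsilon_{\rm tol}\rho^{-k})^{-c}\bigr\}\log(1/\varepsilon) \tag{9}$$
runs.

*Proof.* Fix a small constant $\kappa>0$. The constants in the statement may depend on $\kappa$, but those in the local estimates below do not. By Lemma 1 and a union bound over grid cells, the following hold together with probability at least $9/10$:

- $\|\bar x(\theta)-x^*(\theta)\|\le\kappa r$ for every $\theta$.
- For every $(\xi,\theta)\in[0,1]^d\times\Theta$, some second-stage run has $\|\xi_i-\xi\|_\infty\le\kappa$ and $\|\theta_i-\theta\|_\infty\le\kappa^2r$.

Fix a test parameter $\theta$. Put $G(x,\theta')=x-\eta\nabla_xf(x;\theta')$ and $a=1-\eta>0$. The matrix $A=\nabla_xG(x^*(\theta),\theta)$ has $\|A\|\le1$ and $A_{jj}\ge a$.

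Let $e_j$ be the $j$th unit vector. Let $I_j$ be the set of second-stage runs with $\|\theta_i-\theta\|_\infty\le2\kappa r$ and $\|\xi_i-e_j\|\le a/4$. For these runs, $x_i^0=x^*(\theta)+r\xi_i+O(\kappa r)$ and $[A\xi_i]_j\ge3a/4$. Therefore
$$G_j(x_i^0,\theta_i)\ge G_j(x^*(\theta),\theta)+\tfrac34ar-C(\kappa r+r^2)>G_j(x^*(\theta),\theta).$$
Let $J$ be the set of coordinates $j$ such that $[x_i^1]_j>0$ for all $i\in I_j$. If $j\notin J$, the inequality gives $G_j(x^*(\theta),\theta)<0$, and so $[x^*(\theta)]_j=0$.

If $j\in J$, the runs in $I_j$ reveal the exact values $G_j(x_i^0,\theta_i)=[x_i^1]_j$. Let $P_j$ be a polynomial of degree at most $s-1$ in $(x,\theta')$ that minimizes the largest error on these values. The Taylor polynomial $P_j^\circ$ of $G_j$ at $(\bar x(\theta),\theta)$ has error at most $Cr^s$. So $p=P_j-P_j^\circ$ is bounded by $Cr^s$ at the data points.

Choose a cube $\theta_0+[0,\kappa r]^c\subseteq\Theta$ containing $\theta$, and use the coordinates $\bigl((x-\bar x(\theta))/r,\ (\theta'-\theta_0)/(\kappa r)\bigr)$. In these coordinates, every point of the fixed convex body
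$$\Omega=\{\xi\in[0,1]^d:\|\xi-e_j\|\le a/8\}\times[0,1]^c$$
is within $C\kappa$ of a data point from $I_j$. Equivalence of norms on polynomials of degree at most $s-1$ gives
$$\sup_\Omega|p|\le Cr^s+C\kappa\sup_\Omega|p| .$$
For small $\kappa$ the last term can be absorbed. A second use of norm equivalence yields
$$|P_j(x,\theta)-G_j(x,\theta)|\le Cr^s\quad\text{whenever }\|x-\bar x(\theta)\|\le r . \tag{10}$$

Let $T^J(x)$ have coordinates $G_j(x,\theta)_+$ for $j\in J$ and zero otherwise. It is a $\rho$-contraction with fixed point $x^*(\theta)$. Define $\hat T$ in the same way from the $P_j$. Let $\hat x(\theta)$ minimize $\|x-\hat T(x)\|$ over the feasible points within $r$ of $\bar x(\theta)$. Since $x^*(\theta)$ is a candidate, (10) gives
$$(1-\rho)\|\hat x-x^*\|\le\|\hat x-T^J(\hat x)\|\le\|x^*-\hat T(x^*)\|+Cr^s\le Cr^s .$$

It remains to prove (9). Take $r=\gamma\min\{\varepsilon^{1/s},\epsilon_{\rm tol}\rho^{-k}\}$. If $r<\varepsilon$, the nearest-neighbor predictor from $C\varepsilon^{-c}\log(1/\varepsilon)$ cold runs already achieves (9). Otherwise, apply the first assertion. Each second-stage run starts within $(\sqrt d+1)r$ of its optimum, so its residual at step $k$ is at most $2\rho^{k-1}(\sqrt d+1)r\le\epsilon_{\rm tol}$. Its $k$-neighborhood path therefore contains $x^0$ and $x^1$. $\square$

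A run that starts within distance $r$ of its optimum stays there, so it can be simulated from the data in Theorem 3(a). Take $r=\epsilon_{\rm tol}\rho^{-k}$ and $\alpha\le\varepsilon^c$ in that theorem. It shows that (9) is optimal, up to its logarithm, among learners whose runs are cold-started or start within this radius.

**Corollary 1 (Mean error).** Assume the conditions on $d,\mu,B$ in Theorem 3. Let $1\le p\le\infty$ and $\epsilon_{\rm tol}\le\gamma N^{-s/c}$. Up to logarithms, the minimax $L^p(\Theta)$ error at confidence $9/10$ is
$$N^{-\min\{s/c,\ 1/c+1/p\}},$$
both for converged solutions and for complete cold-started trajectories. For $\eta<1$ and complete trajectories with warm starts, it is $N^{-s/c}$.

*Proof.* Use the learner of Theorem 2 and $V=C\log N/N$. By Theorem 1, each function $g$ in that proof is at most $CV^{1/c}$, which settles the upper bound for $p=\infty$. For finite $p$,
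$$\int g_+^p\le V^{sp/c}+p\log^CN\int_{V^{s/c}}^{CV^{1/c}}t^{p-1}(V^s/t^c)^{1/(s-1)}\,dt .$$
Up to logarithms, the right side is at most a constant times $V^{sp/c}+V^{1+p/c}$.

A failure of $(\varepsilon,\alpha)$-accuracy means an $L^p$ error of at least $\varepsilon\alpha^{1/p}$. Apply Theorem 3(a) with $r=0$, first with $\varepsilon\asymp N^{-s/c}$ and constant $\alpha$, and then with $\varepsilon\asymp N^{-1/c}$ and $\alpha=\varepsilon^c$. This gives the lower bound. The first choice applies to any record of the runs, and Theorem 4 with $r=(C\log N/N)^{1/c}$ matches it. $\square$

## 5 Examples of PGD Trajectories

**A hidden active set.** Take $x=(y,h)$, $u=\theta-1/2$, and
$$Q=\begin{pmatrix}1/2&1/8\\1/8&1/2\end{pmatrix},\qquad b=\begin{pmatrix}u/2\\u/16+\delta\end{pmatrix},$$
where $\delta\ge0$ is small and unknown. The optimum is $(u_+,0)$ for $|u|\ge16\delta$ and $(0,2\delta)$ at $u=0$. Only a fraction $32\delta$ of the exact solutions differ from those for $\delta=0$.

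With $\eta=1/2$, one step from the perturbed point $(u_+,r)$ gives
$$h^1=\bigl(3r/4-|u|/32+\delta/2\bigr)_+ .$$
This reveals $\delta$ whenever $|u|<24r$, however small $\delta$ is. The iterate carries information about an active set that may never occur among the training solutions.

**A step size that erases the initial guess.** Let $\eta\ge1$ and $f=(\frac12\|x\|^2-b(\theta)^Tx)/\eta$. Then $T_\theta(x)=b(\theta)_+$ for every $x$. Take $b(\theta)=(\delta-\|\theta\|_1)e_1$ with $\delta\in\{0,3\varepsilon\}$.

The two problems have identical trajectories from every initial guess unless $\|\theta\|_1<3\varepsilon$. Their optima differ by more than $2\varepsilon$ when $\|\theta\|_1<\varepsilon$. So $(\varepsilon,0)$-accuracy takes at least $\gamma\varepsilon^{-c}$ runs, and the condition $\eta<1$ in Theorem 4 is necessary. The rule $\eta=2/(\lambda_{\max}+\lambda_{\min})$ of [8] selects exactly this step size here.

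## 6 Discussion on Collecting Solver Iterates

The worst-case value of a $k$-neighborhood path depends on where its run starts. In a cold-started run, the quickly converging variables can reach their bounds before the slow ones approach the optimum. The early iterates are then too far away to be informative, and the projection hides the relevant information in the late ones.

Feeding a rough predictor back into the solver avoids this. While $\epsilon_{\rm tol}\rho^{-k}$ lies between $\varepsilon$ and $\varepsilon^{1/s}$, the number of runs needed for uniform accuracy scales as $\rho^{ck}$. This supports the data-model-optimization loop advocated in [8], provided the warm starts are perturbed and the step is short enough. Beyond radius $\varepsilon^{1/s}$, more iterates cannot improve the exponent.

The results have several limits. They are minimax statements, so they do not contradict the gains reported for GLENS on particular problems [9]. The constants may grow quickly with $c$ and $d$, and the learner in Theorem 2 is not claimed to be efficient. The second lower bound in Theorem 3(a) concerns iterates, and does not cover recorded gradients or multipliers. Theorem 1 applies to any continuous piecewise smooth branch of local optima, but Theorems 2–4 assume strong convexity.

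## 7 Conclusion

We determined, up to logarithms, the number of PGD runs needed to learn initial guesses for smooth, strongly convex problems with one-sided box constraints. Converged solutions and complete cold-started trajectories have the same minimax rate. Warm-started $k$-neighborhood paths reduce the cost of uniform accuracy from $\varepsilon^{-c}$ to $\varepsilon^{-c/s}$, which no record of the sampled instances can improve. Open questions include the exact logarithmic factors, the joint dependence on $\alpha>\varepsilon^c$ and intermediate radii, and the cost of learning the weights of multiple local optima.

## References

1. Arandiga, F., Cohen, A., Donat, R., Dyn, N.: Interpolation and approximation of piecewise smooth functions. SIAM Journal on Numerical Analysis 43(1), 41–57 (2005)
2. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM 36(4), 929–965 (1989)
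3. Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., Siegel, J.W.: Sampling and reconstruction of convex functions. arXiv:2606.04190 (2026)
4. Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljević, V.: Coarse nodal count and topological persistence. arXiv:2206.06347 (2022)
5. Calamai, P.H., Moré, J.J.: Projected gradient methods for linearly constrained problems. Mathematical Programming 39, 93–116 (1987)
6. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
7. Hauser, K.: Learning the problem-optimum map: Analysis and application to global optimization in robotics. arXiv:1605.04636 (2016)
8. Li, A., Beeson, R.: Complexity bounds and approaches to learning projected gradient descent solver iterates. arXiv:2607.22467 (2026)
9. Li, A., Stellato, B., Beeson, R.: GLENS: Global search via learning from solver iterates with diffusion models. arXiv:2606.00366 (2026)
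10. Misra, S., Roald, L., Ng, Y.: Learning for constrained optimization: Identifying optimal active constraint sets. arXiv:1802.09639 (2018)
11. Pan, S., Castellano, A., Shen, Z., Mallada, E.: Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769 (2026)
12. Sambharya, R., Hall, G., Amos, B., Stellato, B.: Learning to warm-start fixed-point optimization algorithms. Journal of Machine Learning Research 25 (2024)
13. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
14. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
15. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer (2004)
16. Zuliani, R., Açıkmeşe, B.: Taylor-made MPC: Sample-efficient solution maps for parametric QPs. arXiv:2612.21218 (2026)
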